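# Tightness of the Convergence Radius of Decentralized Fictitious Play in Near-Potential Games with Many Actions

Claude

*Autonomous unpublished manuscript*

***Abstract*— Aydın, Arefizadeh and Eksin bounded the radius of the ball around a single Nash equilibrium to which decentralized fictitious play (DFP) converges in a game at distance δ from a potential game. If every α-equilibrium is within $O(\alpha^\theta)$ of a Nash equilibrium, where $0<\theta\le1$, their bound is $O(\delta^{\theta^2/(1+\theta)})$ for any number of actions. We show that this exponent is optimal if and only if $\theta\le1/2$, in the Euclidean norm and in the worst case over action sets, networks and tie-breaking. For $\theta<1/2$, we attain the bound up to a constant factor in games with two equilibria and a number of agents depending only on θ. For $\theta=1/2$, we approach the exponent as the number of agents grows. For $\theta>1/2$, we improve the radius to $O(\delta^{\theta^2/(2-\theta)})$.**

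## I. Introduction

Fictitious play (FP) approaches the set of Nash equilibria (NE) in potential games [1]. Candogan, Ozdaglar and Parrilo [2] showed that this survives approximately when incentives differ from a potential by at most δ. In decentralized fictitious play (DFP), agents respond to estimates obtained by averaging over a time-varying network. Aydın, Arefizadeh and Eksin extended the results of [2] to DFP in [3], [4] and [5].

The main result of [5] places the empirical frequencies, in the limit, within distance

$$\frac{4NL\,q(N\delta)}{\epsilon}+q(N\delta+\epsilon)\tag{1}$$

of a single NE. Here $N$ is the number of agents, $L$ is the Lipschitz constant of the potential, $q(\alpha)$ is the largest distance from an α-equilibrium to the NE set, and $\epsilon$ is a small free parameter. The first term accounts for excursions away from the approximate equilibria, and it is expensive. If $q(\alpha)=O(\alpha^\theta)$, the $N\delta$-equilibria lie within $O(\delta^\theta)$ of a NE, while the best choice of $\epsilon$ in (1) gives only $O(\delta^{\theta^2/(1+\theta)})$.

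We ask whether this loss is real. For $\theta<1/2$, we construct games, networks and tie-breaking choices for which DFP travels a constant fraction of (1) infinitely often (Theorem 1). For $\theta=1/2$, we come arbitrarily close to the exponent. For $\theta>1/2$, we prove a polynomially smaller radius (Theorem 2); at $\theta=1$ it is $O(\delta)$ instead of $O(\sqrt\delta)$. Distances are Euclidean. The number of actions in our examples grows as $\delta\to0$, and we show that it has to.

We know of no earlier lower bound matching (1). The closest example is [2, Example 1.2], where a small payoff perturbation creates a cycle of Shapley's type [6]. The lower bounds of [7], [8] concern convergence time in exact potential games. Like them, we lead the agents along a long path of actions. That a potential can change substantially along a path of nearly critical points is an idea going back to Whitney [9]. We also use the instability of FP in rock–paper–scissors with large losses [10]. The new ingredients are a cascade that turns a slow gain of potential into a short burst of regret, and an inspection device that enforces the bound on $q$ over the whole strategy space.

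## II. Near-Potential Games

A game Γ has $N$ agents with finite action sets $\mathcal A_i$ and utilities $u_i$. As in [2], the action sets may differ; the proof of (1) in [5] does not use their equality. Functions of action profiles are extended multilinearly to mixed profiles, and $\|\cdot\|$ is the Euclidean norm.

**Definition 1 (Near-Potential Game)** *The game Γ is δ-near-potential with potential $u$ if every unilateral change of action by an agent $i$ changes $u_i-u$ by at most δ in absolute value.*

We write $L$ for a Lipschitz constant of $u$ on mixed profiles.

**Definition 2 (Approximate Equilibrium)** *The regret of agent $i$ at σ is $\max_{a_i}u_i(a_i,\sigma_{-i})-u_i(\sigma)$. The set $\Sigma_\alpha$ consists of the profiles at which all regrets are at most α, and*

$$q(\alpha)=\max_{\sigma\in\Sigma_\alpha}\operatorname{dist}(\sigma,\Sigma_0).$$

**Definition 3 (Error Bound)** *The game has a $(\kappa,\theta)$ error bound, where $0<\theta\le1$, if $q(\alpha)\le\kappa\alpha^\theta$ for all $\alpha\ge0$.*

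## III. Decentralized Fictitious Play

Let $f_{j,t}$ be the empirical frequency of the first $t$ actions of agent $j$. Each agent $i\ne j$ holds a belief $\upsilon^i_{j,t}$ about it, starting from a common prior. In round $t$, agent $i$ chooses

$$a_{i,t}\in\arg\max_{a_i}u_i(a_i,\upsilon^i_{-i,t-1}).\tag{2}$$

She then communicates over a graph $\mathcal G_t$ and updates

$$\upsilon^i_{j,t}=w^i_{jj,t}f_{j,t}+\sum_{l\ne j}w^i_{jl,t}\upsilon^l_{j,t-1}.\tag{3}$$

A *run* is any sequence satisfying (2) and (3). As in [5], ties may be broken arbitrarily.

## IV. Tightness of the Convergence Radius

### A. Preliminaries

**Assumption 1** *The edges that occur infinitely often form a connected graph. For some $T_B$, each of them occurs in every $T_B$ consecutive rounds.*

**Assumption 2** *The weights in (3) sum to one. For some $\eta>0$, we have $w^i_{jl,t}\ge\eta$ if $l$ is $i$ or a current neighbor of $i$. All other weights vanish.*

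**Assumption 3** *The game has finitely many NE. Their minimum pairwise distance is denoted $d^*$.*

Assumptions 1 and 2 imply $\|\upsilon^i_{j,t}-f_{j,t}\|=O(\log t/t)$ [5, Lemma 1]. Suppose also that Assumption 3 holds and that δ is small relative to the separation of the equilibria. Then [5, Theorem 1] gives a NE $\sigma^*$ such that $\limsup_t\|f_t-\sigma^*\|$ is at most (1) for all small $\epsilon>0$. Under an error bound, the choice $\epsilon=\delta^{\theta/(1+\theta)}$ gives $O(\delta^{\theta^2/(1+\theta)})$.

For the rest of this section, fix

$$0<\theta\le\tfrac12,\qquad 0<\gamma\le\tfrac{\theta}{1+\theta},\qquad\gamma<\tfrac13 .$$

Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on θ and γ, and δ is sufficiently small. Choose

$$0=\gamma_1=\gamma_2\le\dots\le\gamma_m=\gamma_{m+1}=\gamma$$

with increments at most $1/3-\gamma$. Put $\beta=10^{-4}$, $n=\lceil1/\delta\rceil$, $\tau_0=1$ and

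$$W=\delta^\theta,\qquad\tau_\ell=\beta^\ell W^{\gamma_\ell},\qquad R_0=\beta^{m+1}W^{\theta(1-\gamma)}.$$

Then $\tau_\ell\le\beta\tau_{\ell-1}$ and $R_0\le\beta\tau_m$. For $2\le\ell\le m$,

$$2\gamma_{\ell+1}-\theta\gamma_{\ell-1}\le(2-\theta)\gamma+2\theta(\tfrac13-\gamma)\le\tfrac{2-\theta}3\le1-\theta,$$

and therefore

$$W/\tau_{\ell+1}^2\lesssim(W/\tau_{\ell-1})^\theta.\tag{4}$$

### B. The Core Game

The core game has $3m+6$ agents:

- two *carriers* with actions $\{0,\dots,n\}$;
- an *operator* and two *clocks*, each with actions $\mathbb Z_3$;
- $m$ *teams* of three agents and one *scout*, each agent with actions $\pm1$.

The operator will move the carriers back and forth using incentives of size δ. Each round trip lets the teams gain potential of order $W$ once more. Team $\ell$ does so in logarithmic time of order $\tau_\ell$. The scout makes her excursion while team $m$ is moving.

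For carrier actions $k,l$, let

$$P=\mathbb 1\{|k-l|\le1\},\qquad z_1=P\cdot\Big(\frac{k+l}{2n}-\frac12\Big).$$

Let $\mu_\ell$ be the average action in team $\ell$. Put $\xi_\ell=\mu_\ell/\tau_\ell$, and $z_\ell=1-8\xi_{\ell-1}$ for $\ell\ge2$. The potential is

$$\Phi=WP+W\sum_{\ell=1}^m\beta^\ell\Big(\frac{z_\ell\xi_\ell^2}2-\frac{\xi_\ell^3}3\Big).\tag{5}$$

In (5), $\mu_\ell^2$ stands for the average of the three pairwise products of the team's actions, and $\mu_\ell^3$ for the product of all three. When teammates use the same mixed strategy with mean $\mu_\ell$, the expectation of Φ is thus (5) read literally, with $P$ and $z_1$ replaced by their expectations.

Each utility equals Φ plus the following bonuses:

- A carrier receives δ if her action is congruent modulo 3 to the operator's.
- A clock playing $k$ receives $\delta/3$ if the other clock plays $k-1$, and $-2\delta/3$ if the other plays $k+1$.

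The game is δ-near-potential. The operator and the scout are always indifferent.

Let $G_\ell(x)$ be the gain of the first member of team $\ell$ from switching to $+1$ at the mixed profile $x$. When teammates use equal strategies,

$$G_\ell=\frac{(1-\mu_\ell)W\beta^\ell}{3\tau_\ell}\,\varphi_\ell,\qquad\varphi_\ell=\xi_\ell(z_\ell-\xi_\ell)-4\beta\xi_{\ell+1}^2,\tag{6}$$

where $\xi_{m+1}=0$. The sign of $\varphi_\ell$ determines the best response of all three members.

Let $G_0(x)$ be the first clock's gain from replacing each of her actions $k$ by $k+1$. Put $G=\sum_{\ell=0}^mG_\ell$. This function is multilinear and never exceeds the sum of the regrets.

Let $x^*$ be the profile in which the carriers and the operator play 0 and all other agents mix uniformly. It is a NE, and $G(x^*)=0$. For each of the at most three actions $k$ in the support of $x_i^*$, put $\chi_{ik}(x)=x_i^*(k)-x_i(k)$. Then

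$$\|x_i-x_i^*\|\le6\max_k\chi_{ik}(x).\tag{7}$$

We assign each agent a scale $\omega_i$, a range $r_i$ and a regret level $e_i$.

| Agent $i$ | $\omega_i$ | $r_i$ | $e_i$ |
|---|---|---|---|
| carriers, operator, clocks, team 1 | $W$ | $1$ | $\delta$ |
| team $\ell\ge2$ | $W/(\tau_\ell\tau_{\ell+1}^2)$ | $\tau_\ell$ | $W/\tau_{\ell-1}$ |
| scout | $1$ | $R_0$ | $W/\tau_m$ |

From $3\gamma<1$ and (4),

$$\omega_i\le1,\qquad e_i/r_i\lesssim\omega_i,\qquad\omega_ir_i\lesssim e_i^\theta.\tag{8}$$

### C. A Run with Recurrent Excursions

**Lemma 1** *There are a network satisfying Assumptions 1 and 2 and a run in the core game with the following properties. The network is silent before a round $t_0$, which may be taken arbitrarily large. All agents other than $j$ hold the same belief about $j$. The scout's empirical mean action reaches $R_0$ infinitely often. For a constant $C_0=O(1)$, the common belief $x$ always satisfies*

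$$G(x)\gtrsim\delta,\qquad\chi_{ik}(x)\le r_i,\qquad\frac{e_i}{r_i}\chi_{ik}(x)\le C_0G(x).\tag{9}$$

*Proof:* Take $t_0$ even. Below, $o(1)$ tends to zero as $t_0\to\infty$ with δ fixed, uniformly in time. Teammates will always choose equal actions, as will the two carriers and the two clocks. The variables $\xi_\ell,z_\ell,\varphi_\ell$ are evaluated at the common belief.

*1) The network.* The prior is $x^*$, except that the clocks are believed to play 0. Through round $t_0$, the carriers and the operator play 0, the clocks play 1, and the others alternate between $+1$ and $-1$. These are best responses to the prior.

An *exchange* takes place in each even round $t\ge t_0$, except as specified in step 3. The graph is complete at exchanges and empty otherwise. At an exchange, each agent $i\ne j$ gives $f_{j,t}$ weight $1-t_0^{-2}$ and divides the rest equally among the other terms of (3). Beliefs therefore remain common. From $t_0$ on they are within $O(1/t)$ of the frequencies, and within $o(1)/t$ just after an update with this weight.

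*2) The clocks.* For $v\in\Delta\mathbb Z_3$, put $\pi_k(v)=v_{k-1}-2v_{k+1}$. Let $v_t$ be a clock's frequency and $M_t=\max_kt\pi_k(v_t)$. The action $k$ chosen after round $t\ge t_0$ has $t\pi_k(v_t)\ge M_t-O(1)$.

Suppose $M_t\ge-t/10$. Since $\sum_k\pi_k=-1$, some action has $\pi_k\le-0.45$. That action is neither played nor maximal during $[t,1.01t]$. Call the other two $j$ and $j+1$. In this window the cumulative payoff of $j+1$ never decreases, and that of $j$ is constant until $j+1$ is first played. Hence $M_{t'}\ge M_t-O(1)$ throughout the window.

As $M_{t_0}=t_0$, induction over windows gives

$$M_t\ge t_0-O(1+\log(t/t_0))\ge-t/10 .$$

The uniform distribution $\bar v$ has $\pi_k=-1/3$, and $\pi_k$ is $\sqrt5$-Lipschitz. The belief $v$ about a clock thus always satisfies $\|v-\bar v\|\ge1/10$, and

$$G_0=\frac\delta3\sum_kv_k(\pi_{k+1}-\pi_k)=\frac\delta2\|v-\bar v\|^2\ge\frac{\delta}{200}.\tag{10}$$

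*3) Rules for the teams.* A team is *parked* when its believed mean is exactly zero and its members alternate, so that each member's action sum $S$ is zero at even times. Otherwise it is *active*. By (6), alternating is a best response if the next team, when there is one, is also parked.

When a team is *released*, it plays $+1$ until the first later exchange at which $\varphi_\ell\le0$. We call this its *rise*. It then *tracks*: after each exchange it plays $+1$ if $\varphi_\ell>0$, and $-1$ otherwise. For $\ell<m$, team $\ell+1$ is released at the first exchange in each rise of team $\ell$ at which $\xi_\ell\ge1/16$. At that moment $z_{\ell+1}=1/2-o(1)$. Team 1 will be released only when all teams are parked and $z_1=1/2+O(\delta)+o(1)$.

Suppose a tracking team has $S=2$ at an exchange in round $t$ and is about to play $-1$. Its believed mean is $(2+o(1))/t$. We skip the next exchange, so the team plays $-1$ four times and its empirical mean becomes $-2/(t+4)$. At the exchange in round $t+4$, we give its members' frequencies the weight $1/2+o(1)$ that makes the believed mean exactly zero. The team then plays $+1$ twice and is parked. We count these six rounds as tracking. The network satisfies Assumptions 1 and 2 with $T_B=t_0$ and $\eta=t_0^{-2}/N$.

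*4) The cascade.* We prove the following invariant by induction over exchanges. The active teams are $1,\dots,j$ for some $j\ge0$. They satisfy $0\le\xi_\ell\le1$, and each team $\ell<j$ is rising with $\xi_\ell\in[1/16,1/4]$.

Between ordinary exchanges, an active team moves $\xi_\ell$ in the direction of its action by at least $1/(2t\tau_\ell)$ per round. The variable $z_\ell$ moves by at most $20/(t\tau_{\ell-1})$ per round, which is at most $0.004$ times as much. All these steps are $o(1)$. A rising team therefore has $z_\ell\in[0.49,0.51]$ and $\xi_\ell\le z_\ell+o(1)$.

Only the last active team can be tracking, so no other team causes a skipped exchange while it tracks. Its sum $S$ changes in steps of two and stays positive until parking begins. Hence $\varphi_\ell$ has the sign of $z_\ell-\xi_\ell$, and the speed comparison gives $\xi_\ell=z_\ell+o(1)$. Also $z_\ell\le1/2$, by definition for $\ell=1$ and by the invariant for $\ell\ge2$. Its two final parking moves are best responses because $\xi_\ell=\xi_{\ell+1}=0$.

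Every active team therefore has $0\le\xi_\ell\le1$ and $z_\ell\ge-o(1)$. For $\ell\ge2$, the latter says that $\xi_{\ell-1}\le1/8+o(1)$. Finally, a rising team with $\xi_\ell\in[1/16,1/4]$ has

$$\varphi_\ell\ge0.24/16-4\beta>0.01.\tag{11}$$

So a team keeps rising while its successor is active. This completes the induction. It also shows that $\varphi_\ell\ge-o(1)$ at all times.

Every rise passes $1/16$, so each release of team 1 leads to a rise of team $m$. When that rise passes $1/16$, the scout plays $+1$ until her mean reaches $R_0$. She then plays $-1$ until it is zero, and resumes alternating. During this trip $\log t$ increases by at most $3R_0\le3\beta\tau_m$, so team $m$ is rising with $\xi_m\in[1/16,1/4]$ throughout.

*5) The carriers.* Say that the carriers are *at position $k$* if their frequency of $k$ and the operator's frequency of $k\bmod3$ are at least $1-\delta$. To move them to $k'=k\pm1$, the operator plays $k'\bmod3$ repeatedly.

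Let $o_j$ be the believed probability that the operator plays $j\bmod3$. Suppose the carriers have played only $k$ and $k'$ since the move began. Discard the terms of (5) that do not involve them. Since $0\le\xi_1\le1$, there is a number $\bar W\ge W/2$ such that, up to errors $O(W\delta)+o(1)$:

- each action $j\in\{k,k'\}$ pays $\bar W+\delta o_j$;
- the actions adjacent to this pair, which have the third residue modulo 3, pay at most $\bar W$;
- every other action pays at most δ.

Since $\max(o_k,o_{k'})\ge1/3$, the carriers continue to play in $\{k,k'\}$. Once $o_{k'}\ge2/3$ they play only $k'$, so they reach position $k'$ in finite time.

The operator moves them from 0 to $n$ and back forever, and team 1 is released on each arrival at $n$. At position 0 we have $z_1<-1/4$, so all teams are parked by step 4. The construction therefore repeats indefinitely.

*6) The inequalities.* By (6), (10) and $\varphi_\ell\ge-o(1)$, we have $G\gtrsim\delta$. This gives (9) for the first row of the table. A parked team has $\chi_{ik}=0$. An active team $\ell\ge2$ has $\chi_{ik}\le\tau_\ell$, and (11) for team $\ell-1$ gives $G\gtrsim W/\tau_{\ell-1}$. During a trip, the scout has $\chi_{ik}\le R_0$ and $G\gtrsim W/\tau_m$. At other times she has $\chi_{ik}=o(1)$, and $G\gtrsim\delta$ suffices. ■

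### D. Enforcing the Error Bound

The core game has many unwanted equilibria. We remove them without disturbing the run.

Replace each action of core agent $i$ by $D_i=\lceil\omega_i^{-2}\rceil$ identical copies. For a profile σ on the copies, let $x$ be the induced core profile. Let $Q$ be the total number of copies over all agents. The *tests* are the multilinear functions

$$\omega_i(\chi_{ik}-r_i),\qquad\frac{e_i}{r_i}\chi_{ik}-C_0G,\qquad\sigma_i(c)-\frac{x_i(k)}{D_i}-\frac GQ.\tag{12}$$

There is one test of each of the first two kinds for every $\chi_{ik}$. There is one of the third kind for every copy $c$ of every action $k$ of every core agent $i$.

Add an *inspector*, who either stays quiet or selects a test $T$. Denote the probabilities of these actions by $\lambda_0$ and $\lambda_T$. Give the inspector and each core agent one more action, *exit*, played with probability $p_i$. In Φ, the bonuses and the tests, a core agent's exit counts as one fixed copy. Finally, add a *trigger* with actions $\{0,1\}$, who plays 1 with probability $y$.

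For a large constant $B$, define

$$u=\Phi+\sum_T\lambda_T(T+y)+By\sum_ip_i.\tag{13}$$

In the full game Γ, each utility is $u$ plus the earlier bonus, if any. Thus Γ is δ-near-potential and has $N=3m+8$ agents.

**Lemma 2** *The function Φ and the tests are bounded by $O(1)$, and $u$ has Lipschitz constant $O(1)$.*

*Proof:* Boundedness follows from (8) and $W/\tau_m^3\lesssim1$. Define the slope of a multilinear function ψ for agent $i$ as

$$\max_{a_{-i}}\min_{c\in\mathbb R}\|\psi(\cdot,a_{-i})-c\mathbf 1\|.$$

The sum of the slopes is a Lipschitz constant of ψ.

In the core game, Φ has slope $O(\omega_i)$ for every $i$. For a carrier, this holds because $P$ and $z_1$ are nonzero on at most three of her actions once the other carrier's action is fixed. For a member of team $\ell$, the relevant terms have size $O(W/\tau_\ell^3+W/(\tau_\ell\tau_{\ell+1}^2))$; recall that $\tau_1$ and $\tau_2$ are constants. The other agents do not affect Φ.

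The same slope bounds follow for $G$, and by (8) for the first two kinds of test. Copying multiplies a slope by $\sqrt{D_i}\le2/\omega_i$, and exit adds one bounded entry. The function $\sigma_i(c)-x_i(k)/D_i$ also has slope $O(1)$. Hence $u$ has slope $O(1)$ for each core agent.

For the inspector, subtract the constant $y$. It then suffices to show that $\sum_TT^2=O(1)$ at pure profiles. There are $O(1)$ tests of the first two kinds, and those of the third kind contribute at most $2N+2G^2/Q$. The trigger has two actions and bounded payoffs. ■

Let $\sigma^*$ be the profile in which $x^*$ is spread evenly over the copies, the inspector is quiet and $y=0$. Let $\sigma^\dagger$ be the profile in which $y=1$ and everyone else exits.

**Lemma 3** *The NE of Γ are exactly $\sigma^*$ and $\sigma^\dagger$. Moreover, $q(\alpha)\lesssim\alpha^\theta$ for all $\alpha\ge0$.*

*Proof:* At $\sigma^*$ all tests are nonpositive, the trigger is indifferent, and the core agents play an equilibrium. So $\sigma^*$ is a NE. Choose $B\ge1$ so large that, whenever $y\ge1/2$, exit beats every other action by at least 1. Then $\sigma^\dagger$ is a NE too.

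The strategy space has diameter $O(1)$, so it suffices to consider $\sigma\in\Sigma_\alpha$ with $\alpha\le1/4$. The trigger's regret gives

$$(1-y)\Big(1-\lambda_0+\sum_{i\text{ core}}p_i\Big)\le\alpha.\tag{14}$$

If $\lambda_0<1/2$, then $y\ge1-2\alpha\ge1/2$. Every $p_i$ is then at least $1-\alpha$, so $\|\sigma-\sigma^\dagger\|\lesssim\alpha$.

Suppose $\lambda_0\ge1/2$. The inspector's regret gives $y\le2\alpha$ and $T\le2\alpha$ for every test. By (14), $1-\lambda_0$ and all $p_i$ are at most $2\alpha$. Merge each core exit into its fixed copy, which moves σ by $O(\alpha)$ and does not change the tests. The terms added in (13) change the core agents' payoffs by $O(\alpha)$. Hence $x$ is an $O(\alpha)$-equilibrium of the core game, and $G(x)\lesssim\alpha$.

Let $\bar x_i$ be $x_i$ spread evenly over the copies. It is an orthogonal projection of $\sigma_i$, so the third kind of test gives

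$$\|\sigma_i-\bar x_i\|^2=\langle\sigma_i,\sigma_i-\bar x_i\rangle\lesssim\alpha.$$

The first two kinds, together with (7) and (8), give

$$\|\bar x_i-\sigma_i^*\|\le6\omega_i\max_k\chi_{ik}\lesssim\alpha+e_i^\theta\min\{1,\alpha/e_i\}\le\alpha+\alpha^\theta.$$

Since $\theta\le1/2$, we obtain $\|\sigma-\sigma^*\|\lesssim\alpha^\theta$. Taking $\alpha=0$ shows that there is no third NE. ■

We can now state the main result.

**Theorem 1** *If $0<\theta<1/2$, let $b=\theta^2/(1+\theta)$. If $\theta=1/2$, let $b$ be any number in $(1/6,1/4)$. There are $N,L,\kappa,c>0$, depending only on θ and $b$, with the following property. For every sufficiently small $\delta>0$, there is an $N$-agent δ-near-potential game that has*

*i) an $L$-Lipschitz potential and a $(\kappa,\theta)$ error bound;*

*ii) exactly two NE, at distance at least 1 from each other;*

*iii) a run of DFP, from a common prior and on a network satisfying Assumptions 1 and 2, with*

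$$\limsup_{t\to\infty}\operatorname{dist}(f_t,\Sigma_0)\ge c\,\delta^{b}.$$

*The action sets, $T_B$ and η depend on δ.*

*Proof:* Take $\gamma=1-b/\theta^2$, which meets the conditions of Section IV-A. Lemmas 2 and 3 give i) and ii).

For iii), use the run of Lemma 1. Spread its prior evenly over the copies, and let each core agent use the copies of each action in rotation. The inspector stays quiet and the trigger plays 0, both in the prior and in every round.

The core agents then face their core payoffs, and the trigger is indifferent. By (9), the first two kinds of test are nonpositive at the common belief. Beliefs are convex combinations of the prior and of frequencies at times $t\ge t_0$, so they satisfy $\sigma_i(c)-x_i(k)/D_i\le1/t_0$. Since $G\gtrsim\delta$, the third kind is also nonpositive when $t_0$ is large. Staying quiet is therefore a best response, and we have a run in Γ.

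This run stays at distance at least 1 from $\sigma^\dagger$. The scout takes it to distance at least $R_0/\sqrt2\asymp\delta^{\theta^2(1-\gamma)}=\delta^b$ from $\sigma^*$ infinitely often. ■

In these games $d^*\ge1$ and $q(\alpha)\to0$ uniformly in δ, so the separation conditions of [5] hold for small δ. For $\theta<1/2$, the optimized bound (1) is therefore attained up to a constant factor. The excursions are polynomially longer than $q(C\delta)$ for every fixed $C$, so the first term of (1) cannot be dropped.

## V. A Smaller Radius for θ > 1/2

The proof of (1) uses only a bound on the speed of the frequencies. We add the fact that a peak of regret near an equilibrium cannot be too narrow.

In this section, Γ is any δ-near-potential game with $\delta>0$ and an $L$-Lipschitz potential $u$, and Assumptions 1–3 hold. We consider a run and a NE $\sigma^*$ with

$$R:=\limsup_{t\to\infty}\|f_t-\sigma^*\|<d^*/2.\tag{15}$$

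Under an error bound, this is what [5] provides for small δ. Let $\rho=q(2N\delta)$, and let $g$ be the sum of the agents' regrets. Constants $C$ depend only on $N$.

A *limit path* is a Lipschitz map $x(\cdot)$ from $\mathbb R$ to the set of limit points of $\{f_t\}$ such that $\dot x=b-x$ almost everywhere, with $b(s)$ a profile of mixed best responses to $x(s)$. Every limit point is $x(0)$ for some limit path (Lemma 6). We write $g(s)$ for $g(x(s))$.

**Lemma 4** *On a limit path, each component $J$ of $\{g>2N\delta\}$ is bounded, and $\int_Jg\le4L\rho$.*

*Proof:* On $J$ we have $\frac d{ds}u(x(s))\ge g-N\delta\ge g/2>N\delta$. Since $u$ is bounded, so is $J$. Its endpoints correspond to profiles in $\Sigma_{2N\delta}$ whose nearest NE is $\sigma^*$, by (15). Their potentials thus differ by at most $2L\rho$. ■

The next inequality is related to the improvement principle of Monderer and Sela [11]. Its proof is in the Appendix.

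**Lemma 5** *There is a number $M=C(LR+\delta)$ with the following property. If $g=\alpha$ at both ends of an interval $I$ of length $h\le1$ on a limit path, then $\int_I(g-\alpha)\le Mh^2$.*

**Theorem 2** *In the setting above, every run satisfying (15) has*

$$R\le q\Big(C\big(\delta+L\rho+L\sqrt{\rho R}\,\big)\Big).\tag{16}$$

*If the game has a $(\kappa,\theta)$ error bound and $\delta\le1$, then $R\le C'\delta^{\theta^2/(2-\theta)}$, where $C'$ depends only on $N,L,\kappa,\theta$.*

*Proof:* Let $\bar g$ be the maximum of $g$ over the limit points, and take a limit path with $g(0)=\bar g$. By (15), $R\le q(\bar g)$. To prove (16), we may therefore assume $\bar g>\max\{4N\delta,8L\rho\}$.

For $\bar g/2\le\alpha<\bar g$, let $h(\alpha)>0$ be the length of the component of $\{g>\alpha\}$ containing 0. Put $\alpha_0=\bar g/2$. Lemma 4 gives $h(\alpha_0)\le8L\rho/\bar g\le1$.

Suppose that $\alpha_\infty:=\alpha_0+4Mh(\alpha_0)$ is less than $\bar g$. Define $\alpha_{j+1}=\alpha_j+2Mh(\alpha_j)$. As long as $\alpha_{j+1}<\bar g$, Lemma 5 gives

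$$2Mh(\alpha_j)\,h(\alpha_{j+1})\le Mh(\alpha_j)^2.$$

By induction, $h(\alpha_j)\le2^{-j}h(\alpha_0)$ and $\alpha_j\le\alpha_\infty$ for all $j$. This contradicts $h(\alpha_j)\ge h(\alpha_\infty)>0$.

Hence $\bar g\le8Mh(\alpha_0)$, so $\bar g^2\le64ML\rho$. This proves (16).

Now assume the error bound. If $R\le\delta^\theta$, the claim holds. Otherwise the argument of $q$ in (16) is $O(\sqrt{\delta^\theta R})$, so $R^{1-\theta/2}=O(\delta^{\theta^2/2})$. ■

The exponent $\theta^2/(2-\theta)$ exceeds $\theta^2/(1+\theta)$ exactly when $\theta>1/2$. Theorems 1 and 2 thus determine for which θ the exponent obtained from (1) is optimal.

**Remark 1** Large action sets are necessary to attain (1). Suppose each agent has at most $K$ actions, and let Δ be the displacement over $J$ in Lemma 4. A first-order expansion at the left endpoint, with the remainder estimated as in (17) below, bounds the potential gain by

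$$C(\delta+L\|\Delta\|\|\Delta\|_1)\le C(\delta+L\sqrt K\rho^2).$$

If $R>2\rho$, a limit path through a point at distance $R$ from $\sigma^*$ spends time at least $R/C$ in one such component with $g\ge(R/2\kappa)^{1/\theta}$. So $R^{1+1/\theta}=O(\delta+\sqrt K\delta^{2\theta})$. For $\theta\le1/2$, a radius of order $\delta^{\theta^2/(1+\theta)}$ therefore requires $K=\Omega(\delta^{-2\theta})$. This also shows that the construction relies on the difference between the Euclidean and $\ell_1$ norms.

## VI. Conclusion

Among Euclidean bounds that hold for all action sets, admissible networks and tie-breaking rules, the radius in [5] has the optimal exponent exactly when $\theta\le1/2$. For $\theta<1/2$ and sufficiently many agents, it is optimal up to a constant factor.

The examples use chosen tie-breaking and a designed communication schedule. We make no claim about generic games or standard FP. We also do not claim that the exponent in Theorem 2 is optimal for $\theta>1/2$.

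## Appendix

The first lemma is a standard fact from stochastic approximation [12].

**Lemma 6** *Every limit point of $\{f_t\}$ equals $x(0)$ for some limit path.*

*Proof:* Let $f_{t_k}$ converge to the point. Interpolate the cumulative counts $tf_t$ linearly in $t$, and put $x_k(s)=f_{t_ke^s}$. Then $\dot x_k+x_k$ is the action profile being played. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a Lipschitz path $x$ of limit points. Moreover, $b=\dot x+x$ is a mixed profile almost everywhere.

Belief errors tend to zero. An action that is not a best response to $x(s)$ is therefore not played in a fixed neighborhood of $s$ for large $k$. It has weight zero in $b$ almost everywhere on that neighborhood. ■

*Proof of Lemma 5:* Let $U(x)$ be the vector of payoffs $u_i(k,x_{-i})$. Then $g(x)=\max_b\langle U(x),b-x\rangle$, and $g=\langle U(x),\dot x\rangle$ almost everywhere on a limit path.

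Put $E=U-\nabla u$. By Definition 1 and multilinearity, every vector $v$ whose blocks sum to zero satisfies

$$|\langle E(x)-E(x'),v\rangle|\le\delta\|x-x'\|_1\|v\|_1.$$

Let $x^0,x^1$ be the profiles at the ends of $I$, and let $\Delta=x^1-x^0$. Then $\|\Delta\|\le2R$, and the path stays within $\ell_1$-distance $2Nh$ of $x^0$ on $I$. For $V(x)=u(x)+\langle E(x^0),x\rangle$, it follows that

$$\int_Ig\le V(x^1)-V(x^0)+C\delta h^2.$$

Along the segment from $x^0$ to $x^1$, the third derivative of $V$ is a sum over distinct agents $i,j,k$ of terms bounded by

$$\|\Delta_j\|_1\|\Delta_k\|_1\max_{a_{-i}}|u(\Delta_i,a_{-i})|\le L\|\Delta_i\|\|\Delta_j\|_1\|\Delta_k\|_1\le CLRh^2.\tag{17}$$

The trapezoid rule, together with the bound on $E(x^1)-E(x^0)$, gives

$$\int_Ig\le\tfrac12\langle U(x^0)+U(x^1),\Delta\rangle+C(LR+\delta)h^2.$$

Solving $\dot x=b-x$ yields a mixed profile $\bar b$ with

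$$\Delta=(1-e^{-h})(\bar b-x^0)=(e^h-1)(\bar b-x^1).$$

The inner product term is therefore at most $\alpha\sinh h\le\alpha h+\alpha h^2$. Finally, comparison with $\sigma^*$ shows that each regret at a limit point is at most $2LR+2\delta$. Hence $\alpha\le2N(LR+\delta)$, and the lemma follows. ■

## References

[1] D. Monderer and L. S. Shapley, "Fictitious play property for games with identical interests," *Journal of Economic Theory*, vol. 68, pp. 258–265, 1996.

[2] O. Candogan, A. Ozdaglar, and P. A. Parrilo, "Dynamics in near-potential games," *Games and Economic Behavior*, vol. 82, pp. 66–90, 2013. Numbering follows arXiv:1107.4386.

[3] S. Aydın, S. Arefizadeh, and C. Eksin, "Decentralized fictitious play in near-potential games with time-varying communication networks," *IEEE Control Systems Letters*, vol. 6, pp. 1226–1231, 2021.

[4] S. Aydın, S. Arefizadeh, and C. Eksin, "Decentralized fictitious play converges near a Nash equilibrium in near-potential games," in *55th Asilomar Conference on Signals, Systems, and Computers*, 2021, pp. 998–1002.

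[5] S. Aydın, S. Arefizadeh, and C. Eksin, "Convergence bounds of decentralized fictitious play around a single Nash equilibrium in near-potential games," in *IEEE 61st Conference on Decision and Control*, 2022.

[6] L. S. Shapley, "Some topics in two-person games," in *Advances in Game Theory*. Princeton University Press, 1964.

[7] I. Panageas, N. Patris, S. Skoulakis, and V. Cevher, "Exponential lower bounds for fictitious play in potential games," arXiv:2310.02387, 2023.

[8] I. Anagnostides, I. Panageas, N. Patris, and T. Sandholm, "(Doubly) exponential lower bounds for follow the regularized leader in potential games," arXiv:2601.23248, 2026.

[9] H. Whitney, "A function not constant on a connected set of critical points," *Duke Mathematical Journal*, vol. 1, pp. 514–517, 1935.

[10] A. Gaunersdorfer and J. Hofbauer, "Fictitious play, Shapley polygons, and the replicator equation," *Games and Economic Behavior*, vol. 11, pp. 279–303, 1995.

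[11] D. Monderer and A. Sela, "Fictitious play and no-cycling conditions," working paper, 1997.

[12] M. Benaïm, J. Hofbauer, and S. Sorin, "Stochastic approximations and differential inclusions," *SIAM Journal on Control and Optimization*, vol. 44, pp. 328–348, 2005.
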